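# Distributed Stochastic Optimization with Arbitrary and Time-Varying Compression for Non-Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how a network of $n$ nodes can minimize an average of smooth convex functions when every message is compressed. Li and Xu proved an $O(1/\sqrt{nT})$ rate for CHOCO-SGD in this setting, assuming bounded gradients, a fixed topology and a compression fidelity very close to one. We remove all three restrictions and allow a different, time-varying fidelity on each link. Our first algorithm places a shared buffer on every link. It attains the $O(1/\sqrt{nT})$ rate for every positive fidelity, with parameters that do not depend on the fidelity or the spectral gap. Our second algorithm uses the time that each link needs to accumulate one unit of fidelity. If $D$ is the diameter of the network measured in these times, its error is $O(1/\sqrt{nT}+D^2/T^2)$ whenever $D$ is at least $\log n$ times the time of the slowest link used. For exact gradients its error is $O(D^2/T^2)$ on every network. A lower bound for zero-respecting algorithms matches both rates up to absolute constants.

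**KEYWORDS**

Distributed stochastic optimization; arbitrary compression fidelity; time-varying topology; non-strongly convex objective function; minimax rate

## 1 Introduction

When training data are spread over many machines, a model must be fitted by local computation and by messages between neighbors. For large models the messages dominate the cost, so they are compressed. The underlying problem is

$$\min_{\mathbf x\in\mathbb R^d}\Big[f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x)\Big],\tag{1}$$

where node $i$ can evaluate stochastic gradients $\nabla F_i(\mathbf x,\xi)$ of $f_i$. A compressor $Q$ has fidelity $\omega$ if $\mathbb E\|Q(\mathbf v)-\mathbf v\|^2\le(1-\omega)\|\mathbf v\|^2$.

Li and Xu [1, Theorem 4.1] analyzed CHOCO-SGD [2], without a consensus step size, for smooth convex $f_i$ with bounded gradients. They obtained the rate $O(1/\sqrt{nT})$ under the condition

$$\omega>1-\frac1{3+24n+384\,n^2(n-1)/\rho^2},\tag{2}$$

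where $\rho$ is one minus the second singular value of the weight matrix. This allows only an $O(\rho^2/n^3)$ fraction of a message to be lost. Their experiments show divergence at low fidelity and on time-varying topologies, and they ask for an improved algorithm that tolerates arbitrary fidelity.

Damping the consensus step is a known remedy for low fidelity [2,3], but the damping is chosen from $\omega$ and $\rho$, and the worst link then slows down all the others. We ask whether this tuning can be avoided, and what the best possible rate is when the links differ. Our contributions are as follows:

- We give a single-loop algorithm that needs no information about the fidelities (Theorem 4.1). In the setting of [1], it satisfies a bound of the same form as theirs for every $\omega>0$. It also covers unbounded gradients, unequal links and time-varying topologies.
- We give an accelerated algorithm whose error depends on the network through a fidelity-weighted diameter (Theorem 4.2). Its bound holds for the final output of every node and has no logarithmic factor in $T$.
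- We prove a lower bound on every network (Theorem 4.3). It determines the minimax rate of zero-respecting algorithms up to constants for exact gradients. It does the same for stochastic gradients when the diameter is not too small, which includes all bounded-degree graphs with equal links.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\mathbf v\|_{\mathbb E}=(\mathbb E\|\mathbf v\|^2)^{1/2}$. The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $n\ge2$ nodes and hop diameter $D_0$. A sum over $(i,j)$ runs over ordered pairs of neighbors, and $e$ then denotes the edge $\{i,j\}$.

## 2 Related Work

**Consensus algorithms.** The published analysis of CHOCO-Gossip gives a consensus time of $O(1/(\omega\rho^2))$ [2]. PowerGossip [4] needs no consensus step size and allows a different compressor on each edge, but its analysis requires linear compressors. Theorem 4.1 obtains these features for all contractive compressors. Ascent-gossip [5] reaches accuracy $\epsilon$ in $O(\omega^{-1}\rho^{-1/2}\log(1/\rho)\log(1/\epsilon))$ rounds, using the repeated compression of [6], which we also use. Virtual nodes on links are familiar from robust averaging [7]. Linear relaying with a delay proportional to the number of hops was studied for additive-noise channels in [8]. Our relay analysis uses a storage function in the sense of [9].

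**Distributed optimization.** Without compression, Kluger et al. [10] gave a near-optimal gossip method for stochastic smooth convex problems. Diameter-based bounds appear in [11] and, for links with unequal delays, in [12]. Tyurin [13] treats non-convex problems with unequal bandwidths. Our outer iteration is the optimistic form of acceleration [14,15]. The idea of absorbing tracking errors into Bregman terms comes from [16,17].

**Parameter/gradient compression.** For a central server, He et al. [18] proved lower bounds for convex problems and matched them up to logarithms, and Gao et al. [17] accelerated error feedback. On graphs, MoTEF [19] and CED-EF [20] handle biased compressors without bounded gradients, and TiCoPD [21] handles random graphs. The guarantees we know for general contractive compressors on graphs set their parameters from a common fidelity $\omega$. Table 1 compares the results on a fixed graph with a common fidelity.

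**Table 1:** Rounds after which the $O(1/\sqrt{nT})$ term dominates. The non-convex rows concern squared gradient norms and are quoted from [20].

| Literature | Objective | Fidelity | Tuned to $\omega$ | Rounds |
|---|---|---|---|---|
| [1] | Convex | Condition (2) | No | $n^5/\rho^4$ at best |
| [3] | Non-convex | Any | Yes | $n^3/(\omega^4\rho^8)$ |
| [19] | Non-convex | Any | Yes | $n^3/(\omega^4\rho^{10})$ |
| [20] | Non-convex | Any | Yes | $n^3/(\omega\rho)^4$ |
| [10] | Convex | $\omega=1$ | – | $\tilde O(n^{1/3}/\rho^{2/3})$ |
| Theorem 4.1 | Convex | Any | No | $n^3/(\omega\rho)^4$ |
| Theorem 4.2 | Convex | Any | Yes | $n^{1/3}\big((D_0+\log n)/\omega\big)^{4/3}$ |

## 3 Buffered and Relayed SGD Algorithms

In each round, a node may evaluate one stochastic gradient and send one compressed vector to each neighbor. Query points and compressor inputs in round $t$ are determined by the history $\mathcal F_t$ before that round.

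**Assumption 3.1.** For each ordered pair of neighbors $(i,j)$ there is an $\mathcal F_t$-measurable $\omega_{ij}(t)\in[0,1]$ such that the vector delivered for input $\mathbf v$ satisfies

$$\mathbb E\big[\|Q_{ij,t}(\mathbf v)-\mathbf v\|^2\mid\mathcal F_t\big]\le(1-\omega_{ij}(t))\|\mathbf v\|^2.$$

The sender knows the delivered vector. No independence between links is required.

**Example 3.1.** Top-$k$ sparsification has fidelity $k/d$. Delivering $\mathbf v$ with probability $p$ and $\mathbf 0$ otherwise has fidelity $p$. A link that is absent in round $t$ has $Q_{ij,t}=0$ and $\omega_{ij}(t)=0$, so time-varying topologies are included.

### 3.1 Buffered SGD

Fix edge weights $a_e>0$ with $\sum_{e\ni i}a_e\le1$ for every node $i$. Both endpoints of $e$ keep a copy of a buffer $\mathbf y_e$, which acts as a virtual node of mass $2a_e$. A node knows its own difference from the buffer exactly. Any contractive compression of that difference is therefore a descent direction for the disagreement, in expectation.

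> **Algorithm 1: Buffered SGD**
>
> **Input:** step size $\alpha$; $\mathbf x_i(1)=\mathbf y_e(1)=\mathbf 0$.
>
> **for** $t=1,\dots,T$, at each node $i$:
> 1. For each neighbor $j$, send $\mathbf q_{ij}=Q_{ij,t}(\mathbf x_i(t)-\mathbf y_e(t))$ and receive $\mathbf q_{ji}$.
> 2. For each $e=\{i,j\}$, set $\mathbf y_e(t+1)=\mathbf y_e(t)+\frac1{16}(\mathbf q_{ij}+\mathbf q_{ji})$.
> 3. Set $\mathbf x_i(t+1)=\mathbf x_i(t)-\frac18\sum_j a_e\mathbf q_{ij}-\alpha\nabla F_i(\mathbf x_i(t),\xi_{i,t})$.

Like CHOCO-SGD, this uses one message per directed link and round. Unlike CHOCO-SGD, it sends different vectors to different neighbors.

### 3.2 Relayed SGD

The second algorithm is given an integer $\ell_e\ge1$ for each edge, the time in which the edge accumulates one unit of fidelity (Assumption 4.2). Let $D$ be the diameter of $\mathcal G$ with edge lengths $\ell_e$. Fix a shortest-path tree rooted at node 1, and let $\ell_*\le D$ be its largest edge length. The *period* $p_e<6\ell_e$ of a tree edge is the least power of two that is at least $3\ell_e$. Let $P$ be the largest period.

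Each tree edge gives an up-arc toward the root and a down-arc away from it. A *state* $Y$ consists of a vector $\mathbf h_i$ at each node and a register $\mathbf c_\nu$ at both ends of each arc $\nu$. For an arc $\nu$ leaving node $i$, we define its predecessors and its source term $\hat{\mathbf h}_\nu$ as follows:

- If $\nu$ is an up-arc or $i=1$, then $\mathrm{pred}(\nu)$ is the set of up-arcs entering $i$, and $\hat{\mathbf h}_\nu=\mathbf h_i/n$.
- Otherwise, $\mathrm{pred}(\nu)$ consists of the down-arc entering $i$, and $\hat{\mathbf h}_\nu=\mathbf 0$.

The sender on $\nu$ can compute the *mismatch*

$$\mathbf r_\nu(Y)=\hat{\mathbf h}_\nu+\sum_{\nu'\in\mathrm{pred}(\nu)}\mathbf c_{\nu'}-\mathbf c_\nu .$$

For $j\ne1$, the *readout* $\mathrm{out}_j(Y)$ is the register of the down-arc entering $j$. At the root, it is $\mathbf h_1/n$ plus the registers of the entering up-arcs. When all mismatches vanish, every readout equals $\bar{\mathbf h}=\frac1n\sum_i\mathbf h_i$.

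Algorithm 2 reduces the mismatches. To send $\mathbf v$ by *repeated compression* means to compress, in each round, $\mathbf v$ minus everything delivered so far; the result is the sum of the deliveries.

> **Algorithm 2: $\mathrm{Sync}_{t_0}(Y)$, for a positive multiple $t_0$ of $P$**
>
> On every arc $\nu$ in parallel, with period $p$ and rounds numbered $t=0,\dots,t_0-1$:
> 1. The input stream is $\mathbf u_\nu(t)=\mathbf 1\{t<P\}\,\mathbf r_\nu(Y)/P+\sum_{\nu'\in\mathrm{pred}(\nu)}\mathbf o_{\nu'}(t)$.
> 2. Set $\mathbf s_0=\mathbf o_0=\mathbf u_{-1}=\mathbf 0$. In period $m=0,1,\dots$, which consists of the rounds $mp\le t<(m+1)p$:
>    - the output stream is $\mathbf o_\nu(t)=\mathbf o_m/p$, and $\mathbf u_m$ denotes the sum of the inputs;
>    - the sender sets $\mathbf s_{m+1}=\mathbf s_m+\frac12(\mathbf u_{m-1}-\mathbf o_m)$ and sends $\mathbf s_{m+1}-\mathbf o_m$ by repeated compression;
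>    - both ends add the result to $\mathbf o_m$ to obtain $\mathbf o_{m+1}$.
> 3. Both ends add $\sum_t\mathbf o_\nu(t)$ to $\mathbf c_\nu$. The vectors $\mathbf h_i$ are unchanged.

Linear combinations of states need no communication. Algorithm 3 applies a momentum recursion to entire states, including their registers.

> **Algorithm 3: Relayed SGD**
>
> **Input:** $K$, $b$, $\eta$; states $Y_0=Y_1=G_0=0$.
>
> **for** $k=1,\dots,K$:
> 1. Node $i$ averages $b$ stochastic gradients at $\mathbf x_{i,k}=\mathrm{out}_i(Y_k)$ to obtain $\mathbf g_{i,k}$.
> 2. Replace the node vectors of $G_{k-1}$ by $\mathbf g_{i,k}$, and apply $\mathrm{Sync}_b$ to obtain $G_k$. For $k=1$, use $\mathrm{Sync}_{Kb}$ instead.
> 3. Set $Y_{k+1}=\mathrm{Sync}_b\Big(Y_k+\frac{k-1}{k+2}(Y_k-Y_{k-1})-\frac{2\eta}{k+2}\big((2k+1)G_k-kG_{k-1}\big)\Big)$.
>
> **Output:** $\mathbf x_{j,K}$ at node $j$.

Algorithm 3 takes at most $4Kb$ rounds.

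## 4 Convergence Analysis for Non-Strongly Convex Objectives

The first two assumptions describe the links, and each algorithm uses one of them. Both are required almost surely, for all $t$ and both directions of each edge.

**Assumption 4.1.** There are an integer $B\ge1$ and numbers $\omega_e>0$ such that $\frac1B\sum_{s=t}^{t+B-1}\omega_{ij}(s)\ge\omega_e$.

**Assumption 4.2.** The integers $\ell_e$ satisfy $\sum_{s=t}^{t+\ell_e-1}\omega_{ij}(s)\ge1$.

**Remark 4.1.** Assumption 4.1 implies Assumption 4.2 with $\ell_e\le B+1/\omega_e$. The setting of [1] has $B=1$, $\omega_e=\omega$ and $\ell_e=\lceil1/\omega\rceil$.

**Assumption 4.3.** Each $f_i$ is convex and $L_i$-smooth, and $f$ has a minimizer $\mathbf x^*$ with $\|\mathbf x^*\|\le R$.

**Assumption 4.4.** Given $\mathcal F_t$, the stochastic gradients of round $t$ are independent across nodes and unbiased, and each has variance at most $\sigma^2$.

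We write $f^*=f(\mathbf x^*)$, $L_{\max}=\max_iL_i$, and

$$L=\frac1n\sum_iL_i>0,\qquad \zeta^2=\frac1n\sum_i\|\nabla f_i(\mathbf x^*)\|^2,\qquad M_0=\frac1n\sum_i\|\nabla f_i(\mathbf 0)\|.$$

All iterates have finite second moments, by induction on the round. Since $f$ is $L$-smooth, we have $\|\nabla f(\mathbf z)\|^2\le2L(f(\mathbf z)-f^*)$, and hence

$$f(\mathbf x)-f^*\le2(f(\mathbf z)-f^*)+L\|\mathbf x-\mathbf z\|^2\qquad\text{for all }\mathbf x,\mathbf z.\tag{3}$$

### 4.1 Convergence without Knowledge of the Fidelity

Let $w_e=\min\{\omega_e,4/B^2\}$, and let $\rho_w$ be the second smallest eigenvalue of the Laplacian with edge weights $a_ew_e$. Define

$$\tau=\frac3{\rho_w}+\frac1{\min_ew_e}\ \ge1.$$

For Algorithm 1, put $\mathbf v_{ij}=\mathbf x_i-\mathbf y_e$ and

$$\Phi_t(\mathbf u)=\sum_i\|\mathbf x_i(t)-\mathbf u\|^2+\sum_e2a_e\|\mathbf y_e(t)-\mathbf u\|^2 .$$

This function is minimized at the weighted mean $\bar{\mathbf z}(t)=\frac1N\big(\sum_i\mathbf x_i(t)+\sum_e2a_e\mathbf y_e(t)\big)$, where $N=n+2\sum_ea_e\in[n,2n]$. Set

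$$V_t=\Phi_t(\bar{\mathbf z}(t)),\qquad W_t=\sum_{(i,j)}a_e\,\omega_{ij}(t)\|\mathbf v_{ij}(t)\|^2,$$

$$U_t=\sum_i\|\mathbf x_i(t+1)-\mathbf x_i(t)\|^2+\sum_e2a_e\|\mathbf y_e(t+1)-\mathbf y_e(t)\|^2 .$$

**Lemma 4.1.** Under Assumption 4.1, if $B$ divides $T$, then $\sum_{t=1}^TV_t\le32\tau\sum_{t=1}^T(W_t/8+U_t)$ almost surely.

The proof is in Appendix A.

**Theorem 4.1.** Under Assumptions 3.1, 4.1, 4.3 and 4.4, if $\alpha\le1/(4L_{\max})$ and $B$ divides $T$, then Algorithm 1 satisfies

$$\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\big(\mathbb Ef(\mathbf x_i(t))-f^*\big)\le\frac{4R^2}{\alpha T}+\frac{2\alpha\sigma^2}n+512L_{\max}\tau\Big(\frac{R^2}T+2\alpha^2\sigma^2+36\tau\alpha^2\zeta^2\Big).\tag{4}$$

If also $\mathbb E_\xi\|\nabla F_i(\mathbf x,\xi)\|^2\le M^2$ for all $i$ and $\mathbf x$, the last bracket may be replaced by $34\tau\alpha^2M^2$.

By convexity, (4) also bounds the error at the network average, which is the criterion in [1]. For $\sigma>0$, the single choice $\alpha=\min\{1/(4L_{\max}),R\sqrt n/(\sigma\sqrt T)\}$ gives $O(\sigma R/\sqrt{nT})+O(1/T)$ for all fidelity patterns at once.

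In the setting of [1], take $a_e=(a_{ij}+a_{ji})/2$ from their weight matrix. Then $\rho_w\ge\omega\rho$ and $\tau\le4/(\omega\rho)$, so the last term is $O(L_{\max}\alpha^2M^2/(\omega\rho)^2)$ for every $\omega>0$. The corresponding term in [1] is at least $6(n-1)L_{\max}\alpha^2M^2/\rho^2$ and requires (2).

**Proof.** Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, $S_t=\sum_{(i,j)}a_e\|\mathbf q_{ij}\|^2$ and $\Gamma_t=\sum_i\|\nabla F_i(\mathbf x_i(t),\xi_{i,t})\|^2$. We omit the argument $t$ where it is clear. For any $\mathcal F_t$-measurable $\mathbf u$, expanding the squares gives

$$\Phi_{t+1}(\mathbf u)=\Phi_t(\mathbf u)-\frac14\sum_{(i,j)}a_e\langle\mathbf q_{ij},\mathbf v_{ij}\rangle-2\alpha\sum_i\langle\nabla F_i,\mathbf x_i-\mathbf u\rangle+U_t .$$

Assumption 3.1 states that $2\mathbb E_t\langle\mathbf q_{ij},\mathbf v_{ij}\rangle\ge\omega_{ij}(t)\|\mathbf v_{ij}\|^2+\mathbb E_t\|\mathbf q_{ij}\|^2$. The second term on the right therefore has conditional mean at most $-(W_t+\mathbb E_tS_t)/8$.

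By Jensen's inequality, the communication part of the update has squared weighted norm at most $S_t/64$ on the nodes and $S_t/64$ on the buffers. Hence $U_t\le S_t/16+2\alpha^2\Gamma_t$, and

$$\mathbb E_t\big[\Phi_{t+1}(\mathbf u)+W_t/8+U_t\big]\le\Phi_t(\mathbf u)+4\alpha^2\mathbb E_t\Gamma_t-2\alpha\sum_i\langle\nabla f_i(\mathbf x_i),\mathbf x_i-\mathbf u\rangle.\tag{5}$$

Take $\mathbf u=\mathbf x^*$ and let $\Pi_t=\sum_i\langle\nabla f_i(\mathbf x_i)-\nabla f_i(\mathbf x^*),\mathbf x_i-\mathbf x^*\rangle\ge0$. Cocoercivity gives $\mathbb E_t\Gamma_t\le n\sigma^2+2n\zeta^2+2L_{\max}\Pi_t$. Because $\sum_i\nabla f_i(\mathbf x^*)=\mathbf 0$,

$$\sum_i\langle\nabla f_i(\mathbf x_i),\mathbf x_i-\mathbf x^*\rangle=\Pi_t+\sum_i\langle\nabla f_i(\mathbf x^*),\mathbf x_i-\bar{\mathbf z}\rangle\ge\Pi_t-\zeta\sqrt{nV_t}.$$

The total coefficient of $\Pi_t$ in (5) is $8\alpha^2L_{\max}-2\alpha\le0$. Let $\bar V=\frac1{nT}\sum_t\mathbb EV_t$. We sum (5) over $t$ and use $\Phi_1(\mathbf x^*)\le2nR^2$, Lemma 4.1 and Jensen's inequality to get

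$$\bar V\le32\tau\Big(\frac{2R^2}T+4\alpha^2(\sigma^2+2\zeta^2)+2\alpha\zeta\sqrt{\bar V}\Big).$$

Since $64\tau\alpha\zeta\sqrt{\bar V}\le\bar V/2+2048\tau^2\alpha^2\zeta^2$ and $\tau\ge1$, it follows that

$$\bar V\le128\tau\big(R^2/T+2\alpha^2\sigma^2+36\tau\alpha^2\zeta^2\big).\tag{6}$$

Under the gradient bound, take $\mathbf u=\bar{\mathbf z}(t)$ in (5) instead, and use $V_{t+1}\le\Phi_{t+1}(\bar{\mathbf z}(t))$ and $V_1=0$. This gives $\bar V\le32\tau(4\alpha^2M^2+2\alpha M\sqrt{\bar V})$, so $\bar V\le128\tau\cdot34\tau\alpha^2M^2$.

It remains to follow the weighted mean, as in [1]. The messages cancel in it, so $\bar{\mathbf z}(t+1)=\bar{\mathbf z}(t)-\frac{\tilde\alpha}n\sum_i\nabla F_i$ with $\tilde\alpha=\alpha n/N\in[\alpha/2,\alpha]$. For $\bar\nabla=\frac1n\sum_i\nabla f_i(\mathbf x_i)$, convexity and smoothness give

$$\langle\bar\nabla,\bar{\mathbf z}-\mathbf x^*\rangle\ge f(\bar{\mathbf z})-f^*-\frac{L_{\max}V_t}{2n},\qquad\|\bar\nabla\|^2\le\frac{2L_{\max}^2V_t}n+4L_{\max}(f(\bar{\mathbf z})-f^*).$$

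With $\tilde\alpha\le1/(4L_{\max})$, we obtain

$$\mathbb E_t\|\bar{\mathbf z}(t+1)-\mathbf x^*\|^2\le\|\bar{\mathbf z}(t)-\mathbf x^*\|^2-\tilde\alpha(f(\bar{\mathbf z}(t))-f^*)+\frac{3\tilde\alpha L_{\max}V_t}{2n}+\frac{\tilde\alpha^2\sigma^2}n.$$

Thus the time average of $\mathbb Ef(\bar{\mathbf z}(t))-f^*$ is at most $2R^2/(\alpha T)+\alpha\sigma^2/n+\frac32L_{\max}\bar V$. By (3), the left side of (4) is at most $4R^2/(\alpha T)+2\alpha\sigma^2/n+4L_{\max}\bar V$. The two bounds on $\bar V$ complete the proof. ∎

### 4.2 The Accelerated Rate

Let $\mathcal T_j$ consist of all up-arcs and the down-arcs on the path from the root to $j$. On random states, define the seminorm

$$|Y|=\max_j\sum_{\nu\in\mathcal T_j}\|\mathbf r_\nu(Y)\|_{\mathbb E}.$$

The mismatches telescope to $\bar{\mathbf h}-\mathrm{out}_j(Y)=\sum_{\nu\in\mathcal T_j}\mathbf r_\nu(Y)$, and each $\mathbf h_i$ enters at most one mismatch in $\mathcal T_j$. Therefore

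$$\|\mathrm{out}_j(Y)-\bar{\mathbf h}\|_{\mathbb E}\le|Y|,\qquad|Y|\le\frac1n\sum_i\|\mathbf h_i\|_{\mathbb E}\ \text{ if all registers are zero}.\tag{7}$$

**Lemma 4.2.** Under Assumptions 3.1 and 4.2, every square-integrable state determined before the call satisfies

$$|\mathrm{Sync}_{t_0}(Y)|\le2\exp\Big(\frac{36D}P-\frac{t_0}{80P}\Big)|Y|.$$

The proof is in Appendix B. Accuracy $\epsilon$ thus costs $O(D+\ell_*\log(1/\epsilon))$ rounds, so the logarithm is added to the diameter instead of multiplying it.

If $\sigma=0$, set $\theta=1/21$ and $H=D$. Otherwise, set $\theta=1/(21\sqrt n)$ and $H=D+\ell_*\log n$. Choose

$$b=80P\Big\lceil\frac{36D}P+\log\frac2\theta\Big\rceil=O(H),\qquad K=\Big\lfloor\frac T{4b}\Big\rfloor,\qquad\eta=\min\Big\{\frac1{20L},\frac{R\sqrt{nb}}{\sigma K^{3/2}}\Big\}.\tag{8}$$

If $K<2$, every node outputs $\mathbf 0$.

**Theorem 4.2.** There are absolute constants $C,c>0$ with the following property. Under Assumptions 3.1 and 4.2–4.4, Algorithm 3 with the parameters (8) uses at most $T$ rounds, and the output $\hat{\mathbf x}_j$ of every node satisfies

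$$\mathbb Ef(\hat{\mathbf x}_j)-f^*\le C\Big(\frac{\sigma R}{\sqrt{nT}}+\frac{LR^2H^2}{T^2}+\frac{M_0^2}L\,e^{-cT/\ell_*}\Big).\tag{9}$$

The bound involves only the mean smoothness $L$, and data heterogeneity enters only the exponentially small term.

For a common fidelity, $H=O((D_0+\log n)/\omega)$. Since $D_0=O(\rho^{-1/2}\log n)$ [22], this is $O(\log n/(\omega\sqrt\rho))$, and it is much smaller on many graphs. The method routes along a tree, whereas [5,10] use a prescribed gossip matrix. With a common fidelity, the down-arcs leaving a node can share one relay. Alternating upward and downward rounds then requires only one broadcast per node and round, as in [1], and doubles $H$.

**Proof.** If $K<2$, then $T=O(H)$, and the error is at most $LR^2/2$, which is covered by (9). Assume $K\ge2$, so that $Kb\ge T/8$.

By Lemma 4.2, each call of $\mathrm{Sync}_b$ contracts the seminorm by $\theta$. The long first call contracts it by $\theta_1=\theta e^{-(K-1)b/(80P)}\le\theta e^{-T/(1280P)}$. Put $\sigma_b=\sigma/\sqrt b$, $\nabla_{i,k}=\nabla f_i(\mathbf x_{i,k})$, and

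$$\Lambda_1=0,\qquad\Lambda_k=\frac1n\sum_i\frac{\mathbb E\|\nabla_{i,k}-\nabla_{i,k-1}\|^2}{L_i}\quad(k\ge2),\qquad\Lambda=\sum_{k=1}^Kk^2\Lambda_k.$$

Terms with $L_i=0$ are omitted, since those gradients are constant.

*Step 1: communication errors.* Let $\gamma_k=|G_k|$ and $\varepsilon_k=|Y_k|$, so that $\gamma_0=\varepsilon_0=\varepsilon_1=0$. By (7), the Cauchy–Schwarz inequality and lines 2 and 3 of Algorithm 3,

$$\gamma_k\le\theta_1M_0\mathbf 1\{k=1\}+\theta\big(\gamma_{k-1}+\sqrt{L\Lambda_k}+2\sigma_b\big),$$

$$\varepsilon_{k+1}\le\theta\big(2\varepsilon_k+\varepsilon_{k-1}+4\eta\gamma_k+2\eta\gamma_{k-1}\big).$$

For a sequence with $s_k=0$ for $k\le0$, write $[s]=(\sum_{k=1}^Kk^2s_k^2)^{1/2}$. Delaying the sequence by one or two steps multiplies this norm by at most 2 or 3, respectively. Hence

$$[\gamma]\le\theta_1M_0+\theta\big(2[\gamma]+\sqrt{L\Lambda}+2\sigma_bK^{3/2}\big),\qquad[\varepsilon]\le\theta\big(7[\varepsilon]+14\eta[\gamma]\big).$$

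Since $\theta\le1/21$, the second inequality gives $[\varepsilon]\le\eta[\gamma]$. Solving the first and using $\theta^2\sigma_b^2\le\sigma_b^2/(441n)$, we get

$$[\varepsilon]^2\le\eta^2\Big(4\theta_1^2M_0^2+\frac{L\Lambda}{100}+\frac{\sigma_b^2K^3}n\Big).\tag{10}$$

*Step 2: the mean iteration.* Let $\bar{\mathbf y}_k$ and $\bar{\mathbf g}_k$ be the averages of the node vectors of $Y_k$ and $G_k$. Sync does not change node vectors, so these averages obey the recursion in line 3 exactly. Define

$$\mathbf w_k=\bar{\mathbf y}_k+\tfrac{k-1}2(\bar{\mathbf y}_k-\bar{\mathbf y}_{k-1}),\qquad\mathbf z_k=-\eta\sum_{s=1}^ks\,\bar{\mathbf g}_s.$$

The recursion reads $\mathbf w_{k+1}=\mathbf w_k-\eta((2k+1)\bar{\mathbf g}_k-k\bar{\mathbf g}_{k-1})$. By induction, $\mathbf w_k=\mathbf z_{k-1}-\eta k\bar{\mathbf g}_{k-1}$. The three-point identity now gives

$$k\langle\bar{\mathbf g}_k,\mathbf w_k-\mathbf x^*\rangle\le\frac{\|\mathbf z_{k-1}-\mathbf x^*\|^2-\|\mathbf z_k-\mathbf x^*\|^2}{2\eta}+\frac{\eta k^2}2\|\bar{\mathbf g}_k-\bar{\mathbf g}_{k-1}\|^2.$$

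We have $\mathbb E\|\bar{\mathbf g}_1\|^2\le L^2R^2+\sigma_b^2/n$, and $\mathbb E\|\bar{\mathbf g}_k-\bar{\mathbf g}_{k-1}\|^2\le2L\Lambda_k+4\sigma_b^2/n$ for $k\ge2$. The point $\mathbf w_k$ is determined before batch $k$ is drawn. With $\bar\nabla_k=\frac1n\sum_i\nabla_{i,k}$ and $\eta L\le1$, summation yields

$$\sum_{k=1}^Kk\,\mathbb E\langle\bar\nabla_k,\mathbf w_k-\mathbf x^*\rangle\le\frac{R^2}\eta+\eta L\Lambda+\frac{2\eta K^3\sigma_b^2}n.\tag{11}$$

*Step 3: function values.* Let $\boldsymbol\delta_{i,k}=\mathbf x_{i,k}-\bar{\mathbf y}_k$, so that $\|\boldsymbol\delta_{i,k}\|_{\mathbb E}\le\varepsilon_k$ by (7). Define

$$\varphi_{i,k}=f_i(\mathbf x_{i,k})-\langle\nabla_{i,k},\boldsymbol\delta_{i,k}\rangle,\qquad\varphi_k=\frac1n\sum_i\varphi_{i,k}.$$

Convexity gives $\varphi_k-f^*\le\langle\bar\nabla_k,\bar{\mathbf y}_k-\mathbf x^*\rangle$. We also use the inequality

$$f_i(\mathbf x')\ge f_i(\mathbf x)+\langle\nabla f_i(\mathbf x),\mathbf x'-\mathbf x\rangle+\frac1{2L_i}\|\nabla f_i(\mathbf x')-\nabla f_i(\mathbf x)\|^2,$$

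which holds for convex $L_i$-smooth functions [23, Theorem 2.1.5]. For $k\ge2$, it gives

$$\begin{aligned}\varphi_{i,k}-\varphi_{i,k-1}&\le\langle\nabla_{i,k},\bar{\mathbf y}_k-\bar{\mathbf y}_{k-1}\rangle-\langle\nabla_{i,k}-\nabla_{i,k-1},\boldsymbol\delta_{i,k-1}\rangle-\frac{\|\nabla_{i,k}-\nabla_{i,k-1}\|^2}{2L_i}\\&\le\langle\nabla_{i,k},\bar{\mathbf y}_k-\bar{\mathbf y}_{k-1}\rangle-\frac{\|\nabla_{i,k}-\nabla_{i,k-1}\|^2}{4L_i}+L_i\|\boldsymbol\delta_{i,k-1}\|^2.\end{aligned}$$

Let $A_k=k(k+1)/2$. Average the last inequality over $i$, multiply it by $A_{k-1}$, and add $k$ times the convexity inequality. The inner products combine into $k\langle\bar\nabla_k,\mathbf w_k-\mathbf x^*\rangle$. We sum over $k$, using $A_0=0$, $A_{k-1}\ge k^2/4$ for $k\ge2$, and (11):

$$A_K\mathbb E(\varphi_K-f^*)\le\frac{R^2}\eta+\Big(\eta L-\frac1{16}\Big)\Lambda+\frac{2\eta K^3\sigma_b^2}n+L\sum_{k<K}A_k\varepsilon_k^2.$$

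Smoothness gives $\mathbb Ef(\bar{\mathbf y}_K)\le\mathbb E\varphi_K+L\varepsilon_K^2/2$. By (3), $\mathbb Ef(\mathbf x_{j,K})-f^*\le2\mathbb E(\varphi_K-f^*)+2L\varepsilon_K^2$. Since $K^2/2\le A_K$ and $A_k\le k^2$, we conclude that

$$\frac{K^2}4\big(\mathbb Ef(\mathbf x_{j,K})-f^*\big)\le\frac{R^2}\eta+\Big(\eta L-\frac1{16}\Big)\Lambda+\frac{2\eta K^3\sigma_b^2}n+L[\varepsilon]^2.$$

Insert (10). The coefficient of $\Lambda$ is at most $\frac1{20}+\frac1{40000}-\frac1{16}<0$, so this term can be dropped. With $\eta$ from (8),

$$\mathbb Ef(\mathbf x_{j,K})-f^*\le\frac{80LR^2}{K^2}+\frac{16\sigma R}{\sqrt{nbK}}+\frac{\theta_1^2M_0^2}{25LK^2}.$$

The relations $Kb\ge T/8$, $b=O(H)$ and $P<6\ell_*$ give (9). ∎

### 4.3 A Matching Lower Bound

A node *knows* a coordinate once that coordinate has been nonzero in one of its gradients, or in a compressed message that it sent or received. An algorithm is *zero-respecting* if the queries and compressor inputs of each node use only coordinates known to that node, and its output uses only coordinates known to some node. This class includes CHOCO-SGD and Algorithms 1 and 3.

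**Theorem 4.3.** Fix $\mathcal G$, the lengths $\ell_e$, and $L,R,\sigma,T$. Let $S_0,S_1$ be disjoint sets of $m$ nodes each, at weighted distance $\Delta$. For every zero-respecting algorithm there is an instance satisfying Assumptions 3.1 and 4.2–4.4, with mean smoothness $L$, $L_{\max}\le nL/(2m)$ and $M_0\le LR$, such that the output after $T$ rounds obeys

$$\mathbb Ef(\hat{\mathbf x})-f^*\ge\frac1{4000}\min\Big\{LR^2,\ \frac{\sigma R}{\sqrt{nT}}+\frac{LR^2\Delta^2}{T^2}\Big\}.\tag{12}$$

If $\ell_e=\lceil1/\omega\rceil$ on all edges, the instance can be chosen with $\omega_{ij}(t)=\omega$ for all links and rounds.

Taking two single nodes gives $\Delta=D$. When $M_0\le LR$, the last term of (9) is $O(LR^2D^2/T^2)$, and the output $\mathbf 0$ always has error at most $LR^2/2$. On this class, the minimax error is therefore

$$\Theta\Big(\min\Big\{LR^2,\ \frac{\sigma R}{\sqrt{nT}}+\frac{LR^2D^2}{T^2}\Big\}\Big)\qquad\text{whenever }\sigma=0\text{ or }\ell_*\log n=O(D).\tag{13}$$

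In the remaining case, the bounds differ only by the replacement of $D$ with $D+\ell_*\log n$. On rings and grids with equal links, one can take $m=\Theta(n)$ and $\Delta=\Theta(D)$, so the lower bound also holds with $L_{\max}=O(L)$.

**Proof.** We prove each term separately. The first construction splits Nesterov's chain [23] between distant nodes, as in [11].

*The communication term.* Let $d=2\lfloor T/\Delta\rfloor+3$, and let $x_0=R/\sqrt d$ be a constant. For $\iota\in\{0,1\}$, give each node of $S_\iota$ the function

$$f_i(\mathbf x)=\frac{nL}{8m}\sum_{0\le k<d,\ k\equiv\iota\ (\mathrm{mod}\ 2)}(x_k-x_{k+1})^2 .$$

All other nodes have $f_i=0$, and gradients are exact. The nonzero functions are $nL/(2m)$-smooth. Moreover, $\mathbf x^*=x_0\mathbf 1$, $\|\mathbf x^*\|=R$, $f^*=0$ and $M_0\le LR$. If $x_d=0$, the Cauchy–Schwarz inequality gives $f(\mathbf x)\ge LR^2/(8d^2)$.

Let $\psi(i)=\min\{\mathrm{dist}(S_0,i),\Delta\}$. In round $t$, close the edge $\{i,j\}$ if $t\bmod\Delta$ lies strictly between $\psi(i)$ and $\psi(j)$, and transmit exactly otherwise. Since $|\psi(i)-\psi(j)|\le\ell_e$, no edge is closed for $\ell_e$ consecutive rounds. Thus Assumption 4.2 holds.

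Divide the rounds into epochs of length $\Delta$, numbered $\kappa=0,1,\dots$. We claim that only coordinates up to $2\kappa$ are known when epoch $\kappa$ begins. Suppose this holds for $\kappa$. Coordinate $2\kappa+1$ can first appear only in $S_0$. By induction on $r$, after $r<\Delta$ rounds of the epoch it is known only at nodes with $\psi\le r$. It therefore cannot reach $S_1$ before the last transmission of the epoch. Coordinate $2\kappa+2$ can first appear only at a node of $S_1$ that knows coordinate $2\kappa+1$. This proves the claim, even if any number of gradients may be computed between transmissions.

Consequently $\hat x_d=0$, and the error is at least $\frac1{200}LR^2\min\{1,\Delta^2/T^2\}$.

For constant fidelity, follow [6,18] and open all links together with probability $\omega$ in each round. With probability at least $1/2$, at most $2\omega T$ rounds are open. Apply the preceding argument to the open rounds, with unit lengths and the hop distance $\Delta_0\ge\omega\Delta/2$ between $S_0$ and $S_1$. Take $d=2\lfloor2\omega T/\Delta_0\rfloor+3\le8T/\Delta+3$. The expected error is at least $\frac1{2000}LR^2\min\{1,\Delta^2/T^2\}$.

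*The statistical term.* This is the classical two-point argument. Take $d=1$, exact links, Gaussian gradient noise of variance $\sigma^2$, and $f_i(x)=\frac\mu2(x\mp R)^2$ with $\mu=\min\{L,\sigma/(2R\sqrt{nT})\}$.

The Kullback–Leibler divergence between the two transcripts is at most $2nT\mu^2R^2/\sigma^2\le1/2$. By Pinsker's inequality, on one of the two instances the output fails to have the correct sign with probability at least $1/4$. Its expected error is then at least $\mu R^2/8\ge\frac1{16}\min\{LR^2,\sigma R/\sqrt{nT}\}$.

The larger of the two bounds is at least their average, which gives (12). ∎

## 5 Examples

The following are consequences of the theorems; we report no numerical experiments.

### 5.1 The Fidelity Threshold

Consider a bounded-degree graph with constant fidelity $\omega$. Then $\log n=O(D_0)$, so (13) applies with $D=\Theta(D_0/\omega)$. In the nontrivial regime where $\sigma R/\sqrt{nT}$ is small compared with $LR^2$, the rate $O(\sigma R/\sqrt{nT})$ is attainable on the class of (13) if and only if

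$$\omega=\Omega\Big(D_0\sqrt{LR/\sigma}\;n^{1/4}\,T^{-3/4}\Big).$$

This threshold tends to zero as $T$ grows, whereas the threshold in (2) does not depend on $T$ and tends to one as $n$ grows.

### 5.2 Fixed Topologies with Slow Links

Take a ring with $a_e=1/2$, one link of fidelity $\omega\le1/2$, and fidelity $1/2$ elsewhere. The other links form a path, so $\rho_w=\Omega(n^{-2})$ and $\tau=O(n^2+1/\omega)$. Treating every link as the worst one would give $n^2/\omega$. Algorithm 1 obtains this gain without being told which link is slow.

On a path with $k\ge\log n$ such slow links, $H=\Theta(D)=\Theta(n+k/\omega)$. A bound in terms of the worst fidelity and the spectral gap would have $1/(\omega\sqrt\rho)=\Omega(n/\omega)$ in its place.

### 5.3 Time-Varying Topologies

Suppose the topology alternates between two graphs, as in the experiment of [1] in which CHOCO-SGD diverges, and present links have fidelity $\omega$. On the union graph, Assumption 4.1 holds with $B=2$ and $\omega_e=\omega/2$. Theorem 4.1 gives the $O(1/\sqrt{nT})$ rate whenever the union is connected.

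If links instead fail at random, and each is present with probability at least $\pi$ independently of the past and of the compression, we may take $B=1$ and $\omega_e=\pi\omega$.

## 6 Conclusion and Future Work

For smooth convex objectives, the $O(1/\sqrt{nT})$ rate needs no fidelity threshold, no gradient bound and no fixed topology. Link buffers achieve it without tuning to the fidelities. When the link times are known, relaying achieves the minimax rate (13).

Two questions remain open here. We have not determined whether the extra term $\ell_*\log n$ in $H$ is necessary for stochastic gradients on networks of small diameter. It would also be useful to have a single-loop method that attains (9) without a tree and without knowing the link times.

## Appendix A. Proof of Lemma 4.1

Let $E_t=\sum_{(i,j)}a_ew_e\|\mathbf v_{ij}(t)\|^2$ and $\bar{\mathbf x}=\frac1n\sum_i\mathbf x_i$. Since $\mathbf x_i-\mathbf x_j=\mathbf v_{ij}-\mathbf v_{ji}$,

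$$\rho_w\sum_i\|\mathbf x_i-\bar{\mathbf x}\|^2\le\sum_ea_ew_e\|\mathbf x_i-\mathbf x_j\|^2\le2E_t.$$

Using $\|\mathbf y_e-\bar{\mathbf x}\|^2\le2\|\mathbf x_i-\bar{\mathbf x}\|^2+2\|\mathbf v_{ij}\|^2$ for both endpoints of $e$, we get

$$V_t\le\Phi_t(\bar{\mathbf x})\le3\sum_i\|\mathbf x_i-\bar{\mathbf x}\|^2+2\sum_{(i,j)}a_e\|\mathbf v_{ij}\|^2\le2\tau E_t.\tag{14}$$

Fix a window $I$ of $B$ consecutive rounds and a pair $(i,j)$. Let $s\in I$ minimize $\|\mathbf v_{ij}(s)\|$, and put $d_{ij}=\sum_{t\in I}\|\mathbf v_{ij}(t+1)-\mathbf v_{ij}(t)\|^2$. For $t\in I$, we have $\|\mathbf v_{ij}(t)\|^2\le2\|\mathbf v_{ij}(s)\|^2+2Bd_{ij}$. Assumption 4.1 and $w_eB^2\le4$ then give

$$\sum_{t\in I}w_e\|\mathbf v_{ij}(t)\|^2\le2\sum_{t\in I}\omega_{ij}(t)\|\mathbf v_{ij}(t)\|^2+8d_{ij}.$$

Also $\sum_{(i,j)}a_ed_{ij}\le2\sum_{t\in I}U_t$. Hence $\sum_{t\in I}E_t\le16\sum_{t\in I}(W_t/8+U_t)$. Summing over the $T/B$ windows and applying (14) proves the lemma. ∎

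## Appendix B. Proof of Lemma 4.2

For a stream $\mathbf u$, define the norm $\mathcal N$ by

$$\mathcal N(\mathbf u)^2=P\sum_{t<t_0}e^{t/(40P)}\,\mathbb E\|\mathbf u(t)\|^2.$$

The mismatch on arc $\nu$ after the call is $\mathbf r'_\nu=\sum_t(\mathbf u_\nu(t)-\mathbf o_\nu(t))$. We first show that an arc of period $p$ satisfies

$$\mathcal N(\mathbf o_\nu)+e^{t_0/(80P)}\|\mathbf r'_\nu\|_{\mathbb E}\le e^{3p/P}\mathcal N(\mathbf u_\nu).\tag{15}$$

*One period.* During repeated compression, the squared residual multiplied by the exponential of the accumulated fidelity is a supermartingale, because $1-\omega\le e^{-\omega}$. A period accumulates fidelity at least 3. It therefore multiplies the mean squared residual by at most $e^{-3}<1/20$.

Let $\mathbf e_m=\mathbf s_m-\mathbf o_m$ and $\mathbf d_m=\mathbf u_{m-1}-\mathbf o_m$. The vector sent in period $m$ is $\mathbf e_m+\mathbf d_m/2$. It is known when the period starts, and its final residual is $\mathbf e_{m+1}$. Thus

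$$20\,\mathbb E\|\mathbf e_{m+1}\|^2\le\mathbb E\|\mathbf e_m+\mathbf d_m/2\|^2.$$

Expanding $\mathbf s_{m+1}=\mathbf s_m+\mathbf d_m/2$ gives

$$2\|\mathbf s_{m+1}\|^2-2\|\mathbf s_m\|^2=\|\mathbf u_{m-1}\|^2-\|\mathbf o_m\|^2-\tfrac12\|\mathbf d_m\|^2+2\langle\mathbf e_m,\mathbf d_m\rangle.$$

Define

$$\Psi_m=\mathbb E\big[2\|\mathbf s_m\|^2+20\|\mathbf e_m\|^2+\|\mathbf u_{m-1}\|^2\big],\qquad\Omega_m=\mathbb E\big[\|\mathbf o_m\|^2+\tfrac1{10}\|\mathbf d_m\|^2+4\|\mathbf e_m\|^2\big].$$

Adding the two preceding relations and using $3\langle\mathbf e,\mathbf d\rangle\le\frac3{20}\|\mathbf d\|^2+15\|\mathbf e\|^2$, we obtain

$$\Psi_{m+1}+\Omega_m\le\Psi_m+\mathbb E\|\mathbf u_m\|^2 .$$

Moreover, $\Psi_m\le\mathbb E[6\|\mathbf o_m\|^2+24\|\mathbf e_m\|^2+2\|\mathbf d_m\|^2]\le20\Omega_m$. With $\chi=p/P\le1$ and $\lambda=\chi/40$, it follows that

$$\Psi_{m+1}+(1-\chi/2)\,\mathbb E\|\mathbf o_m\|^2\le(1-\lambda)\Psi_m+\mathbb E\|\mathbf u_m\|^2.\tag{16}$$

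*One arc.* Let $J=t_0/p$. For $t$ in period $m$, we have $\lambda m\le t/(40P)\le\lambda(m+1)$. Together with the Cauchy–Schwarz inequality, this gives

$$\sum_{m<J}e^{\lambda m}\mathbb E\|\mathbf u_m\|^2\le\chi\,\mathcal N(\mathbf u_\nu)^2,\qquad\mathcal N(\mathbf o_\nu)^2\le\frac{e^\lambda}\chi\sum_{m<J}e^{\lambda m}\mathbb E\|\mathbf o_m\|^2.$$

Also $\mathbf r'_\nu=2\mathbf s_J+\mathbf u_{J-1}$, so $\mathbb E\|\mathbf r'_\nu\|^2\le3\Psi_J$. Multiply (16) by $e^{\lambda(m+1)}/\chi$ and sum over $m<J$, using $\Psi_0=0$, $1-\lambda\le e^{-\lambda}$ and $1-\chi/2\ge1/(1+\chi)$:

$$\frac{e^{t_0/(40P)}\,\mathbb E\|\mathbf r'_\nu\|^2}{3\chi}+\frac{\mathcal N(\mathbf o_\nu)^2}{1+\chi}\le e^\lambda\mathcal N(\mathbf u_\nu)^2.$$

By Cauchy–Schwarz, the square of the left side of (15) is at most $(1+4\chi)e^\lambda\mathcal N(\mathbf u_\nu)^2\le e^{6\chi}\mathcal N(\mathbf u_\nu)^2$. This proves (15).

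*The whole tree.* The triangle inequality gives

$$\mathcal N(\mathbf u_\nu)\le2\|\mathbf r_\nu\|_{\mathbb E}+\sum_{\nu'\in\mathrm{pred}(\nu)}\mathcal N(\mathbf o_{\nu'}).$$

Let $\mathcal S(\nu)$ consist of $\nu$ and all its iterated predecessors. Let $\mathrm{ht}(\nu)$ be the largest total period of a chain of arcs ending in $\nu$. The sets $\mathcal S(\nu')$ for $\nu'\in\mathrm{pred}(\nu)$ are disjoint, so induction with (15) yields

$$\mathcal N(\mathbf o_\nu)+e^{t_0/(80P)}\sum_{\nu'\in\mathcal S(\nu)}\|\mathbf r'_{\nu'}\|_{\mathbb E}\le2e^{3\,\mathrm{ht}(\nu)/P}\sum_{\nu'\in\mathcal S(\nu)}\|\mathbf r_{\nu'}\|_{\mathbb E}.$$

A chain travels weighted distance at most $D$ upward and at most $D$ downward, so $\mathrm{ht}(\nu)\le12D$. For $j\ne1$, the set $\mathcal T_j$ equals $\mathcal S(\nu)$ for the down-arc $\nu$ entering $j$. The set $\mathcal T_1$ is the disjoint union of $\mathcal S(\nu)$ over the up-arcs entering the root. Taking the maximum over $j$ proves the lemma. ∎
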